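\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\avg}[1]{\left\|#1\right\|_{\mathrm{av}}}
\newcommand{\pih}{\hat{\pi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\U}{\mathbf{U}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{thmstatement}{Theorem Statement}
\newtheorem*{corstatement}{Corollary Statement}
\newtheorem*{propstatement}{Proposition Statement}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\title{A Short Proof of Policy Improvement\\ for Smooth Imitation Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
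\maketitle

\begin{abstract}
We revisit the policy improvement theorem of Le, Kang, Yue and Carr, which
bounds the loss of an interpolated policy independently of the time horizon.
The original proof tracks the distance between two roll-outs by induction. We
show that this distance never has to be estimated: the error caused by
distribution shift satisfies a single linear inequality, and solving it gives
the theorem. The proof is a few lines long and uses no auxiliary result. It also
gives a stronger statement, with the mean disagreement between policies in place
of the maximum, and with the best possible horizon-free constant.
\end{abstract}

\section{Introduction}

A policy that predicts a sequence online feeds each action back into its next
input. Changing the policy therefore changes the states on which it is
evaluated, and an update that helps on the old states may hurt on the new ones.
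Controlling this distribution shift is the main task in analyzing iterative
imitation learning \citep{daume2009,ross2011}.

\citet{le2016} did so for their algorithm SIMILE, which at each round averages
the current policy with a newly trained one. Their main result (Theorem~5.6
there) says that if policies are contractions in the previous action, then the
cost of the shift does not grow with the horizon.

This paper gives a simpler proof of that result. The idea is to compare whole
action sequences, so that the theorem becomes a statement about one triangle.
We obtain the following.
\begin{itemize}
\item The proof applies contraction, the triangle inequality, Lipschitz
continuity of the loss and convexity of the loss once each. It needs no
induction, geometric series, Lyapunov function or value function.
\item The resulting bound implies the original one. It drops a factor
$1/(1-\beta)$, where $\beta$ is the learning rate, and replaces a maximum over
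states by a mean.
\item A one-dimensional example shows that the constant is optimal.
\end{itemize}

\section{Problem Formulation}
\label{sec:problem}

We work in the setting of \citet{le2016}. Actions lie in a bounded set
$\mathcal{A}\subset\mathbb{R}^k$, which is convex so that policies can be
averaged, and $\norm{\cdot}$ is any norm on $\mathbb{R}^k$. An initial action
$a_0$ and contexts $x_1,\ldots,x_T\in\mathcal{X}$ are drawn from an arbitrary
joint distribution that the learner does not influence. A policy is a map
$\pi:\mathcal{X}\times\mathcal{A}\to\mathcal{A}$, and its roll-out
$\A=(a_1,\ldots,a_T)$ is given by
\[
s_t=[x_t,a_{t-1}],\qquad a_t=\pi(s_t),\qquad t=1,\ldots,T.
\]
We write $d_\pi$ for the distribution of $s_t$ at a uniformly random time $t$.

Taking action $a$ at time $t$ costs $\ell_t(a)$. The function $\ell_t$ may depend
on the contexts and on the expert demonstration, as in
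$\ell_t(a)=\norm{a-a_t^*}^2$. As in the original proof, it is the same function
for every roll-out. The loss of a policy $\rho$ on the states visited by $\pi$ is
\[
\ell_\pi(\rho)=\E\Big[\frac1T\sum_{t=1}^T\ell_t(\rho(s_t))\Big],
\]
and the learner wants $\ell_\pi(\pi)$ to be small. All maps are assumed
measurable and all losses integrable.

\begin{defn}[$\gamma$-stable policy]
For $0\le\gamma<1$, a policy $\pi$ is \emph{$\gamma$-stable} if
\[
\norm{\pi([x,a])-\pi([x,a'])}\le\gamma\norm{a-a'}
\qquad\text{for all }x\in\mathcal{X}\text{ and }a,a'\in\mathcal{A}.
\]
\end{defn}
Stability Condition~2 of \citet{le2016} requires this of every policy in the
class.

\section{Related Work}

\textbf{Tracking Two Roll-Outs.}
The closest work is the proof in Appendix~A.3 of \citet{le2016}, the only
earlier proof of this theorem that we know. It splits the loss difference at the
new policy's actions on the old states, and treats one part by convexity. We
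keep both of these steps. For the other part, it uses contraction to pass to the
distance between the old and new states. It then posits a uniform bound on that
distance and verifies the bound by an induction that uses contraction again.

Later analyses of related problems also rest on a separate stability estimate.
\citet{asadi2018} bound the multi-step error of a Lipschitz model by a geometric
sum. \citet{tu2022} bound the summed distance between two trajectories in terms
of the summed policy error, through a stability property that can be certified
by an incremental Lyapunov function. \citet{maran2023} combine the performance
difference lemma \citep{kakade2002} with regularity of the value function. The
last two works already measure policy error by a sum or a mean.

\textbf{Fixed Points.}
If $F$ is a $\gamma$-contraction with fixed point $z$, then
$\norm{z-F(u)}\le\frac{\gamma}{1-\gamma}\norm{F(u)-u}$ for every $u$. This is the
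classical a posteriori error estimate for the iteration of \citet{banach1922}.
Deriving such estimates by rearranging a triangle inequality is also standard,
and \citet{palais2007} builds a proof of the contraction principle on it.
Trajectories of driven recurrences are treated as fixed points in sequence space
in reservoir computing \citep{grigoryeva2018,gonon2020}. In particular,
Theorem~3.1 of \citet{grigoryeva2018} includes a perturbation bound for such
trajectories.

\textbf{Our Contributions.}
None of these devices is ours. What we add is the observation that the
distribution shift term in the policy improvement theorem is exactly the
left-hand side of the a posteriori estimate. It can therefore be bounded
directly, and the separate stability estimate disappears. The original proof is
already elementary, and the simplification consists in removing its longest
step. The factor $1/(1-\beta)$ could also be removed by tightening the original
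induction; in our argument it does not arise.

\section{Replaying the Updated Policy}
\label{sec:replay}

\textbf{Policy Update.}
Given the current policy $\pi$, a newly trained policy $\pih$ and a learning rate
$\beta$, SIMILE moves to
\[
\pi'=\beta\pih+(1-\beta)\pi .
\]
How $\pih$ was trained plays no role below. We measure its disagreement with
$\pi$ by
\[
\epsilon=\max_{s\sim d_\pi}\norm{\pih(s)-\pi(s)}
\qquad\text{and}\qquad
\bar\epsilon=\E_{s\sim d_\pi}\norm{\pih(s)-\pi(s)}\le\epsilon .
\]

\textbf{Three Action Sequences.}
Let $\A$ and $\A'$ be the roll-outs of $\pi$ and $\pi'$ on the same contexts, with
$a_0'=a_0$. Let $\B$ be the \emph{replay} of $\pi'$ on the states of $\pi$:
\begin{equation}
a_t=\pi([x_t,a_{t-1}]),\qquad
b_t=\pi'([x_t,a_{t-1}]),\qquad
a_t'=\pi'([x_t,a_{t-1}']).
\label{eq:three}
\end{equation}
Passing from $\A$ to $\B$ changes only the policy, and passing from $\B$ to $\A'$
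changes only the states. So $\A'-\B$ is the effect of distribution shift.

In the triangle with vertices $\A,\B,\A'$, stability makes the side $\B\A'$ at
most $\gamma$ times as long as the side $\A\A'$. It is then at most
$\gamma/(1-\gamma)$ times as long as the side $\A\B$, whose length is known. In
fixed-point terms, replaying $\pi'$ is a contraction on action sequences that
fixes $\A'$ and sends $\A$ to $\B$.

\section{Theoretical Results}

Complete proofs are in Appendix~\ref{app:proofs}.

\subsection{Policy Improvement}

The result to be reproved is the following.

\begin{thm}[Theorem 5.6 of \citealp{le2016}]
\label{thm:original}
Let every $\ell_t$ be convex and $L$-Lipschitz, and let $\pi$ and $\pih$ be
$\gamma$-stable. For every $\beta\in(0,1)$,
\[
\ell_{\pi'}(\pi')-\ell_\pi(\pi)\le
\frac{\beta\gamma\epsilon L}{(1-\beta)(1-\gamma)}
+\beta\big(\ell_\pi(\pih)-\ell_\pi(\pi)\big).
\]
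\end{thm}

We prove it in a stronger form.

\begin{thm}[Sharp Policy Improvement]
\label{thm:main}
Let every $\ell_t$ be convex and $L$-Lipschitz, let $\beta\in[0,1]$, and let
$\pi'$ be $\gamma$-stable. Then
\begin{equation}
\ell_{\pi'}(\pi')-\ell_\pi(\pi)\le
\frac{\beta\gamma\bar\epsilon L}{1-\gamma}
+\beta\big(\ell_\pi(\pih)-\ell_\pi(\pi)\big).
\label{eq:main}
\end{equation}
\end{thm}

Theorem~\ref{thm:main} contains Theorem~\ref{thm:original}, because a convex
combination of $\gamma$-Lipschitz maps is $\gamma$-Lipschitz and
$\bar\epsilon\le\epsilon\le\epsilon/(1-\beta)$. Since \eqref{eq:main} is linear in
$\beta$, the learning rate needs no tuning to guarantee progress.

\begin{cor}[Improvement at Every Learning Rate]
\label{cor:monotone}
With losses and policies as in Theorem~\ref{thm:original}, put
$\Delta=\ell_\pi(\pi)-\ell_\pi(\pih)$ and $\delta=\gamma\epsilon L/(1-\gamma)$.
If $\Delta>\delta$, then
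$\ell_{\pi'}(\pi')-\ell_\pi(\pi)\le-\beta(\Delta-\delta)<0$ for every
$\beta\in(0,1]$.
\end{cor}

At $\beta=\frac{\Delta-\delta}{2\Delta}$ the guaranteed decrease is
$\frac{(\Delta-\delta)^2}{2\Delta}\ge\frac{(\Delta-\delta)^2}{2(\Delta+\delta)}$,
which recovers Corollary~5.7 of \citet{le2016}.

\subsection{Tightness}

\begin{prop}[Optimal Constant]
\label{prop:tight}
Fix $\gamma\in(0,1)$, $\beta\in(0,1]$ and $L>0$. If the first term on the right of
\eqref{eq:main} is multiplied by any $c<1$ independent of $T$, then
Theorem~\ref{thm:main} becomes false, even when $\pi$ and $\pih$ are both
$\gamma$-stable and $\bar\epsilon=\epsilon$.
\end{prop}

\section{Conclusion}

Horizon-free policy improvement for smooth imitation learning follows from
convexity and one triangle inequality between action sequences. Bounding the
distribution shift term directly removes the need to track roll-outs through
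time, and it gives the optimal constant at no extra cost.

\appendix
\section{Detailed Proofs}
\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:main} -- sharp policy improvement}

\begin{thmstatement}
If every $\ell_t$ is convex and $L$-Lipschitz, $\beta\in[0,1]$, and $\pi'$ is
$\gamma$-stable, then
\[
\ell_{\pi'}(\pi')\le(1-\beta)\ell_\pi(\pi)+\beta\ell_\pi(\pih)
+\frac{\beta\gamma\bar\epsilon L}{1-\gamma}.
\]
\end{thmstatement}

\begin{proof}
Take $\A,\B,\A'$ from \eqref{eq:three} and write
$\avg{\U}=\E\big[\frac1T\sum_{t=1}^T\norm{u_t}\big]$. Since
$b_t-a_t=\beta(\pih(s_t)-\pi(s_t))$, we have $\avg{\B-\A}=\beta\bar\epsilon$.
Stability gives $\norm{a_t'-b_t}\le\gamma\norm{a_{t-1}'-a_{t-1}}$. Averaging this,
with $a_0'=a_0$, and applying the triangle inequality,
\begin{equation}
\avg{\A'-\B}\le\gamma\avg{\A'-\A}\le\gamma\avg{\A'-\B}+\gamma\beta\bar\epsilon .
\label{eq:triangle}
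\end{equation}
All terms are finite because $\mathcal{A}$ is bounded, so
$\avg{\A'-\B}\le\beta\gamma\bar\epsilon/(1-\gamma)$. The mean losses of $\A'$ and
$\B$ are $\ell_{\pi'}(\pi')$ and $\ell_\pi(\pi')$. Lipschitz continuity and then
convexity give
\begin{equation}
\ell_{\pi'}(\pi')\le\ell_\pi(\pi')+L\avg{\A'-\B}
\le(1-\beta)\ell_\pi(\pi)+\beta\ell_\pi(\pih)
+\frac{\beta\gamma\bar\epsilon L}{1-\gamma},
\label{eq:loss}
\end{equation}
as claimed.
\end{proof}

\begin{rem}
Our time indexing follows Section~2 of \citet{le2016}. Their appendix instead
begins with an unscored step from a common state, at which the disagreement is
also bounded by $\epsilon$. The same proof covers that convention. For almost
every draw of the inputs, \eqref{eq:triangle} holds with $\max_t\norm{u_t}$ in
place of $\avg{\U}$ and $\epsilon$ in place of $\bar\epsilon$. Hence
$\norm{a_t'-b_t}\le\beta\gamma\epsilon/(1-\gamma)$ for every $t$. The estimate
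\eqref{eq:loss}, with $\epsilon$, then holds at each step separately and can be
averaged over whichever steps are scored.
\end{rem}

\subsection{Proof of Corollary \ref{cor:monotone} -- improvement at every
learning rate}

\begin{corstatement}
If $\Delta>\delta$ and $\beta\in(0,1]$, then
$\ell_{\pi'}(\pi')-\ell_\pi(\pi)\le-\beta(\Delta-\delta)<0$.
\end{corstatement}

\begin{proof}
The policy $\pi'$ is $\gamma$-stable, so \eqref{eq:main} applies. Since
$\bar\epsilon\le\epsilon$, its right-hand side is at most
$\beta\delta-\beta\Delta$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:tight} -- optimal constant}

\begin{propstatement}
For fixed $\gamma\in(0,1)$, $\beta\in(0,1]$ and $L>0$, the term
$\beta\gamma\bar\epsilon L/(1-\gamma)$ in \eqref{eq:main} cannot be multiplied by
any $c<1$ independent of $T$, even for $\gamma$-stable $\pi,\pih$ with
$\bar\epsilon=\epsilon$.
\end{propstatement}

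\begin{proof}
Let $\mathcal{A}=[0,1]$, $a_0=0$ and $\ell_t(a)=La$, and take the $\gamma$-stable
policies
\[
\pi([x,a])=\gamma a,\qquad \pih([x,a])=\gamma a+1-\gamma .
\]
Then $a_t=0$ and $a_t'=\beta(1-\gamma^t)$. Thus $\bar\epsilon=\epsilon=1-\gamma$,
$\ell_\pi(\pi)=0$ and $\ell_\pi(\pih)=(1-\gamma)L$, while
$\ell_{\pi'}(\pi')\to\beta L$ as $T\to\infty$. Therefore
\[
\ell_{\pi'}(\pi')-\ell_\pi(\pi)-\beta\big(\ell_\pi(\pih)-\ell_\pi(\pi)\big)
\;\longrightarrow\;\beta\gamma L=\frac{\beta\gamma\bar\epsilon L}{1-\gamma}>0,
\]
and the bound with $c<1$ fails for all large $T$.
\end{proof}

\end{document}
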